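# A Lower Bound on Overfitting in Convex Aggregation and the Accuracy of Sparse Boosting Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the coefficients of an empirical convex aggregate of $N$ classifiers, its "boosting map", estimate the optimal coefficients. Koltchinskii, Martínez-Ramón and Posse bounded the error in terms of the sparsity of both vectors and a measure $\gamma(m)$ of linear independence of $m$-tuples of classifiers. For smooth, strongly convex losses with derivative bounded away from zero, we show that the sparsity of the optimal vector can be dropped, at the price of a logarithmic factor in the argument of $\gamma$. If the map computed from $n$ examples has approximate sparsity $s$, then with high probability its $\ell_1$-error is at most $\gamma(m)\sqrt{m/n}$, with $m$ of order $s\log N$. The main step is a lower bound on overfitting that holds for each distribution separately. Examples show that both occurrences of $m$ have the right order for $\log\log N\le s\le\sqrt N/\log N$, and that the result fails for a loss with a corner.

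## 1 Introduction

We consider empirical risk minimization over the symmetric convex hull of a finite set of classifiers. In [1], each classifier is trained on one functional area of the brain, and the aggregation coefficients are displayed as a *boosting map*. Theorem 1 of [1] contains two bounds. The bound on the excess risk involves only the sparsity of the empirical map. The bound on the error of the map also involves the sparsity of the unknown optimal map. Our goal is to determine to what extent this second dependence can be removed.

The geometry of the classifiers alone does not remove it. Take orthonormal functions $\varphi_1,\dots,\varphi_N$ with values $\pm1$, put $h_j=(\varphi_1+\varphi_j)/2$ for $j\ge2$, and let $h_1$ be the average of $h_2,\dots,h_N$. In the sense used in [1], subfamilies of size less than $N/2$ are as independent as possible, up to a constant. Yet a map concentrated on one area and a map spread over all the others define the same classifier.

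We show that the randomness of the sample does remove it, provided that the loss is smooth and strongly convex and its derivative is bounded away from zero. Suppose that two nearly optimal maps are far apart and that small subfamilies of classifiers are sufficiently independent. Then there are many feasible directions in which the midpoint of the two maps can fit the noise. Empirical risk minimization therefore overfits by more than any sparse aggregate can. This lower bound gives a confidence ball for the optimal map whose radius depends only on the data. We also construct two examples that limit any further improvement.

The closest previous work is [2], where sparsity is transferred in both directions between the empirical and population solutions of an entropy penalized problem. That result needs a penalty level of at least a constant times $\sqrt{\log N/n}$, and it concerns the penalized population solution. Here there is no penalty. The usual coefficient bounds for the Lasso [3] and for minimization over the simplex [4] assume a sparse target and curvature on a cone that contains dense vectors. We assume neither. The impossibility results for adaptive confidence sets in [5] do not conflict with ours, since our radius adapts to the sparsity of the estimate rather than that of the target. Lower bounds on localized Gaussian widths of convex hulls, under a one-sided restricted isometry condition, were proved in [6].

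Several of our tools are borrowed. We use Maurey's sampling argument [7], which was applied to empirical convex aggregation in [8]. We also use volume sampling, as in [9], and an argument of Rothvoss [10] on projecting a random vector onto an intersection of slabs. The normalizing constants of our volume sampling are intrinsic volumes of a zonotope. Relations between intrinsic volumes and Gaussian widths are studied in [11, 12].

## 2 Aggregation without sparsity of the optimal classifier

Let $(X,Y)\in S\times\{-1,1\}$ have distribution $P$, and let $P_n$ be the empirical measure of $n$ independent copies. Fix $h_1,\dots,h_N:S\to[-1,1]$, where $N\ge3$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P)$, and $e_1,\dots,e_N$ for the standard basis of $\mathbb R^N$. Put

$$f_\lambda:=\sum_{j=1}^N\lambda_jh_j,\qquad B:=\{\lambda\in\mathbb R^N:\|\lambda\|_1\le1\}.$$

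We assume that the loss $\ell$ is twice continuously differentiable on $[-1,1]$ and that, for some $0<\kappa\le1\le L$,

$$\kappa\le-\ell'\le L,\qquad \kappa\le\ell''\le L\qquad\text{on }[-1,1].\tag{1}$$

This is stronger than the assumption in [1]. It covers the exponential loss used there, the logistic loss, and their rescalings. Unless stated otherwise, constants depend only on $\kappa$ and $L$. The positive constants $c,C$ may change from line to line.

With $(\ell\bullet f)(x,y):=\ell(yf(x))$, define

$$R(\lambda):=P(\ell\bullet f_\lambda),\qquad R_n(\lambda):=P_n(\ell\bullet f_\lambda),$$

$$\mathcal E(\lambda):=R(\lambda)-\min_BR,\qquad \hat{\mathcal E}(\lambda):=R_n(\lambda)-\min_BR_n.$$

An *optimal map* $\lambda^0$ is any minimizer of $R$ on $B$, and an *empirical map* $\hat\lambda$ is any minimizer of $R_n$ on $B$. Write $f_0:=f_{\lambda^0}$. The quantity $\hat{\mathcal E}(\lambda^0)$ measures overfitting. Taylor's formula and optimality give

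$$\mathcal E(\lambda)\ge\frac\kappa2\|f_\lambda-f_0\|^2,\qquad\lambda\in B.\tag{2}$$

The measure of linear independence from [1] is

$$\gamma(m):=\sup\left\{\frac{\|v\|_1}{\|f_v\|}: v\ne0\text{ has at most }m\text{ nonzero coordinates}\right\}.$$

Let $\hat\gamma(m)$ be the same quantity with $P_n$ in place of $P$. Both may be infinite.

We measure sparsity by a capped $\ell_1$-norm (see, e.g., [13]),

$$s_n(\lambda):=1+\sum_{j=1}^N\min\left\{1,\ |\lambda_j|\sqrt{\frac n{\log N}}\right\}.$$

The measure used in [1] is different. With $\beta_n(d):=d\log(Nn/d)/n$, it is the least $d=d_n(\lambda)\ge1$ such that the $\ell_1$-mass of $\lambda$ outside its $d$ largest coordinates is at most $\sqrt{\beta_n(d)}$. This $d$ is at most $n$, so $n\beta_n(d)\ge d\log N$. Hence

$$s_n(\lambda)\log N\le(1+d)\log N+\sqrt{n\beta_n(d)\log N}\le3n\beta_n(d_n(\lambda)).\tag{3}$$

The second bound of [1] states that, with probability at least $1-e^{-t}$,

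$$\|\hat\lambda-\lambda^0\|_1\le C\gamma(d)\sqrt{\beta_n(d)+t/n},\qquad d=d_n(\hat\lambda)+d_n(\lambda^0).\tag{4}$$

**Theorem 1** *Assume (1). There exist constants $c_1,m_0>0$ with the following property. Let $m\ge m_0$ be an integer, and suppose that some $\lambda,\lambda'\in B$ satisfy*

$$\mathcal E(\lambda)\vee\mathcal E(\lambda')\le c_1\frac mn,\qquad\|\lambda-\lambda'\|_1>2\gamma(2m)\sqrt{\frac mn}.\tag{5}$$

*Then, with probability at least $1-e^{-c_1m}$,*

$$\hat{\mathcal E}(\lambda^0)\ge c_1\frac mn\qquad\text{and}\qquad s_n(\hat\lambda)\ge c_1\frac m{\log N}\ \text{ for every empirical map }\hat\lambda.$$

**Theorem 2** *Assume (1). There exists a constant $K$ such that, for all $t>0$, the following holds with probability at least $1-e^{-t}$. For every $\lambda\in B$ and every optimal map $\lambda^0$,*

$$\|\lambda-\lambda^0\|_1\le\big(\gamma(m)\wedge\hat\gamma(m)\big)\sqrt{\frac mn},\qquad m:=K\big(s_n(\lambda)\log N+n\hat{\mathcal E}(\lambda)+t\big).$$

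The bound with $\hat\gamma$ is a function of the data. It applies to the output of any algorithm that stays in $B$, with $\hat{\mathcal E}(\lambda)$ as the optimization error. For an empirical map this error vanishes, and (3) gives

$$\|\hat\lambda-\lambda^0\|_1\le C\gamma\big(C(n\beta_n(d)+t)\big)\sqrt{\beta_n(d)+t/n},\qquad d=d_n(\hat\lambda).$$

Compared with (4), the term $d_n(\lambda^0)$ has disappeared and $\gamma$ is evaluated at a larger argument. Bound (4) can therefore be better when $\lambda^0$ is as sparse as $\hat\lambda$. Section 4 shows that, without such information, the argument of $\gamma$ has to increase.

## 3 Proofs of the bounds

We use two standard inequalities.

The first is Talagrand's inequality (see [14]). Let $Z=\sup_g|P_ng|$ over a separable class of centered functions bounded by $U$ and with variances at most $\sigma^2$. Then each of $Z-\mathbb EZ$ and $\mathbb EZ-Z$ exceeds

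$$C\left(\sqrt{(\sigma^2+U\,\mathbb EZ)x/n}+Ux/n\right)$$

with probability at most $e^{-x}$.

The second is the matrix Chernoff inequality [15]. Consider a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $\rho$, and suppose that the sum has mean equal to the identity. For $x\ge e$, its norm exceeds $x$ with probability at most $p(e/x)^{x/\rho}$.

For $I\subset\{1,\dots,N\}$, let $\rho_j(I)$ be the $L_2(P)$-distance from $h_j$ to the span of $\{h_i:i\in I\}$. For $u\in\mathbb R^N$, put

$$\Phi_u(I):=\sum_j|u_j|\rho_j(I).$$

Our first two lemmas treat the cases in which this quantity is small and large.

**Lemma 1** *If $\gamma(2m)<\infty$ and $|I|<m$, then*

$$\|u\|_1\le\gamma(2m)\big(\|f_u\|^2+\Phi_u(I)^2/m\big)^{1/2}.$$

*Proof.* For $j\notin I$, let $r^j$ be the vector supported on $I\cup\{j\}$, with $j$th coordinate $1$, such that $f_{r^j}$ is orthogonal to all $h_i$, $i\in I$. Then $\|f_{r^j}\|=\rho_j(I)>0$, and

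$$u=u'+\sum_{j\notin I}u_jr^j$$

with $u'$ supported on $I$. If $\Phi:=\Phi_u(I)=0$, then $u=u'$ and the claim is immediate. Otherwise draw $j_1,\dots,j_m$ independently with probabilities $|u_j|\rho_j(I)/\Phi$, and set

$$u^*:=u'+\frac\Phi m\sum_{i=1}^m\frac{\operatorname{sign}(u_{j_i})}{\rho_{j_i}(I)}\,r^{j_i}.$$

This vector has mean $u$ and at most $2m$ nonzero coordinates. Also, $\mathbb E\|f_{u^*}\|^2\le\|f_u\|^2+\Phi^2/m$. It remains to use $\|u\|_1\le\mathbb E\|u^*\|_1\le\gamma(2m)\mathbb E\|f_{u^*}\|$. ∎

**Lemma 2** *Suppose that $\gamma(m)<\infty$ and that $\Phi_u(I)\ge m/\sqrt n$ whenever $|I|<m$. Then there is a probability distribution $\pi$ on sets $J$ of size $m$ such that*

$$\sum_{J\ni j}\frac{\pi(J)}{\rho_j(J\setminus\{j\})}\le\sqrt n\,|u_j|\qquad\text{for all }j.$$

*Proof.* Let $\operatorname{vol}(J)$ be the volume of the parallelepiped spanned in $L_2(P)$ by $u_jh_j$, $j\in J$. Put $V_i:=\sum_{|J|=i}\operatorname{vol}(J)$. The support of $u$ has at least $m$ elements, since $\Phi_u$ vanishes on it. Hence $V_m>0$.

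For $j\notin I$ we have $\operatorname{vol}(I\cup\{j\})=\operatorname{vol}(I)|u_j|\rho_j(I)$. Therefore

$$mV_m=\sum_{|I|=m-1}\operatorname{vol}(I)\Phi_u(I)\ge\frac m{\sqrt n}V_{m-1}.$$

Take $\pi(J):=\operatorname{vol}(J)/V_m$. By the same identity, the sum in the statement is at most $|u_j|V_{m-1}/V_m\le\sqrt n|u_j|$. ∎

Next we show that the noise can be fitted within each set $J$.

**Lemma 3** *There are constants $\delta,c_2>0$ such that the following holds for all sufficiently large $m$. Suppose that $\gamma(m)\le\sqrt{n/m}$ and $|J|=m$. Let $\xi$ be a function on $S\times\{-1,1\}$ with $\kappa\le|\xi|\le L$, and let $\sigma\in\mathbb R^N$. With probability at least $1-e^{-c_2m}$, there is a vector $v$ supported on $J$ such that*

$$\sum_j\sigma_jv_j=0,\qquad |v_j|\,\rho_j(J\setminus\{j\})\le\frac1{\sqrt n}\quad(j\in J),$$

$$P_n(\xi f_v)\ge\|f_v\|^2\ge\delta\frac mn,\qquad P_nf_v^2\le6\|f_v\|^2.$$

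*Proof.* The span $H$ of $\{h_j:j\in J\}$ has dimension $m$. Since $|f_v|\le\|v\|_1$,

$$\sup_x|f(x)|\le\sqrt{n/m}\,\|f\|,\qquad f\in H.\tag{6}$$

Let $\psi_j$ be the component of $h_j$ orthogonal to $\{h_i:i\in J\setminus\{j\}\}$, normalized to length one. For $v$ supported on $J$,

$$\langle f_v,\psi_j\rangle=v_j\rho_j(J\setminus\{j\}).$$

The operator $\sum_{j\in J}\psi_j\otimes\psi_j$ on $H$ has trace $m$. Its eigenvectors with eigenvalue at most $2$ thus span a space of dimension at least $m/2$. Impose on this space the two linear conditions $\sum_j\sigma_jv_j=0$ and $P(\xi f_v)=0$. For $m\ge8$ we obtain a nonrandom subspace $F$ with

$$\dim F\ge m/4,\qquad\sum_{j\in J}\langle f,\psi_j\rangle^2\le2\|f\|^2\quad(f\in F).\tag{7}$$

By (6) and the matrix Chernoff inequality with $\rho=1/m$, we have $P_nf^2\le6\|f\|^2$ for all $f\in F$, except with probability $m2^{-6m}$.

Define $g\in F$ by $\langle g,f\rangle=P_n(\xi f)$ for $f\in F$. Let $\Pi_E$ denote the orthogonal projection onto a subspace $E$. For $E\subset F$, expansion in an orthonormal basis gives

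$$\kappa^2\dim E/n\le\mathbb E\|\Pi_Eg\|^2\le L^2\dim E/n.$$

The variable $Z=\|\Pi_Eg\|$ is the supremum of $P_n(\xi f)$ over the unit ball of $E$. These functions are centered, have variance at most $L^2$, and are bounded by $U=L\sqrt{n/m}$. In particular $U\mathbb EZ\le L^2$. Talagrand's inequality gives

$$\mathbb P\Big\{|Z-\mathbb EZ|>C\big(\sqrt{x/n}+x/\sqrt{mn}\big)\Big\}\le2e^{-x}.$$

It follows that $\operatorname{Var}Z\le C/n$. It also follows that $|Z-\mathbb EZ|\le0.1\kappa\sqrt{m/n}$ except with probability $2e^{-c_0m}$, where $c_0>0$ is a constant. Taking $E=F$ in the variance bound, we get $\mathbb E\|g\|\ge0.4\kappa\sqrt{m/n}$ for large $m$.

Choose $\delta\in(0,1/4)$ so small that

$$\sqrt\delta+L\sqrt{2\delta}<0.2\kappa,\qquad\big(e/(2\delta)\big)^{2\delta}\le e^{c_0/2}.$$

For $I\subset J$, let $E_I$ be the span of $\{\Pi_F\psi_j:j\in I\}$. There are at most $e^{c_0m/2}$ sets $I$ with $|I|\le2\delta m$. So, except with probability $4e^{-c_0m/2}$,

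$$\|g\|\ge0.3\kappa\sqrt{\frac mn},\qquad\max_{|I|\le2\delta m}\|\Pi_{E_I}g\|\le\big(L\sqrt{2\delta}+0.1\kappa\big)\sqrt{\frac mn}.\tag{8}$$

Let $z$ be the point nearest to $g$ in the convex set

$$\{f\in F:|\langle f,\psi_j\rangle|\le n^{-1/2}\text{ for all }j\in J\}.$$

This set contains $0$, so $\langle g,z\rangle\ge\|z\|^2$. Let $I$ index the constraints that are active at $z$. The optimality conditions give $g-z\in E_I$, and hence

$$\|g\|\le\|\Pi_{E_I}g\|+\|z\|.$$

By (7), $|I|\le2n\|z\|^2$. If $\|z\|^2\le\delta m/n$, then $|I|\le2\delta m$, and the last display contradicts (8). Thus, on the events above, the coefficient vector of $z$ has all the required properties. ∎

The last lemma is a routine localization bound (compare [8, 16]). It says that a sparse aggregate cannot overfit much.

**Lemma 4** *There is a constant $C_1\ge1$ such that, for each $D>0$, with probability at least $1-e^{-D}$, all $\lambda\in B$ with $s_n(\lambda)\log N\le D$ satisfy*

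$$\frac12\mathcal E(\lambda)+\hat{\mathcal E}(\lambda^0)\le\hat{\mathcal E}(\lambda)+C_1\frac Dn.$$

*Proof.* We may assume $D\ge\log N$, since otherwise there is no such $\lambda$. The claim is equivalent to

$$R_n(\lambda)-R_n(\lambda^0)\ge\tfrac12\mathcal E(\lambda)-C_1D/n.\tag{9}$$

Put $d:=\lceil D/\log N\rceil\le2D/\log N$. We first treat vectors with at most $2d$ nonzero coordinates.

Fix a set $J$ of size $2d\wedge N$. There are at most $N^{2d}\le e^{4D}$ choices. Let $Z_J(r)$ be the supremum of $|(P-P_n)(\ell\bullet f_\lambda-\ell\bullet f_0)|$ over $\lambda\in B$ supported on $J$ with $\|f_\lambda-f_0\|\le r$. The differences $f_\lambda-f_0$ lie in a space of dimension at most $2d+1\le5D$. Symmetrization and contraction give $\mathbb EZ_J(r)\le Cr\sqrt{D/n}$. For $x\ge D$, Talagrand's inequality then gives

$$Z_J(r)\le C\big(r\sqrt{x/n}+x/n\big)$$

except with probability $e^{-x}$.

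Apply this with $r_i^2=2^iD/n$ and $x_i=(6+i)D$, for $i\ge0$. With probability at least $1-e^{-D}$, we get $Z_J(r_i)\le\kappa r_i^2/8+CD/n$ for all $J$ and $i$. The least $i$ with $r_i\ge\|f_\lambda-f_0\|$ satisfies $r_i^2\le2\|f_\lambda-f_0\|^2+D/n$. By (2), this proves (9) for the vectors under consideration.

Now let $s_n(\lambda)\log N\le D$. At most $d$ coordinates of $\lambda$ exceed $\sqrt{\log N/n}$ in absolute value. The remaining ones have total mass $\tau\le d\sqrt{\log N/n}$. If $\tau>0$, replace them by the average of $d$ independent vectors, each equal to $\tau\operatorname{sign}(\lambda_j)e_j$ with probability $|\lambda_j|/\tau$.

The resulting vector $\lambda^*\in B$ has mean $\lambda$ and at most $2d$ nonzero coordinates. For each $x$, the variance of $f_{\lambda^*}(x)$ is at most $\tau^2/d\le2D/n$. Averaging over $\lambda^*$ only, we have

$$\mathbb ER_n(\lambda^*)\le R_n(\lambda)+LD/n,\qquad\mathbb E\,\mathcal E(\lambda^*)\ge\mathcal E(\lambda).$$

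So (9) for $\lambda^*$ implies (9) for $\lambda$, with a larger constant. ∎

*Proof of Theorem 1.* Assume (5) with a constant $c_*\le\kappa/8$, to be chosen, in place of $c_1$. Put $u:=\lambda-\lambda'$ and $\bar\lambda:=(\lambda+\lambda')/2$.

Since $\|u\|_1\le2$, condition (5) implies $\gamma(2m)\le\sqrt{n/m}$. By (2), $\|f_u\|^2\le m/n$. Lemma 1 and (5) then force $\Phi_u(I)\ge m/\sqrt n$ whenever $|I|<m$. Let $\pi$ be the distribution given by Lemma 2.

Let $\sigma_j\in\{-1,1\}$ be the sign of whichever of $\lambda_j,\lambda_j'$ is larger in absolute value, with ties broken arbitrarily. That absolute value is at least $|u_j|/2$. So $|v_j|\le|u_j|/4$ implies

$$|\bar\lambda_j+v_j|\le(|\lambda_j|+|\lambda_j'|)/2+\sigma_jv_j.$$

Summing over $j$, we see that

$$\bar\lambda+v\in B\quad\text{if }\ |v_j|\le|u_j|/4\text{ for all }j\ \text{ and }\ \sum_j\sigma_jv_j=0.\tag{10}$$

Put $\xi(x,y):=-y\ell'(yf_{\bar\lambda}(x))$. For $v$ as in (10), Taylor's formula gives

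$$R_n(\bar\lambda)-R_n(\bar\lambda+v)\ge G_n(v):=P_n(\xi f_v)-\frac L2P_nf_v^2.$$

The function $G_n$ is concave on all of $\mathbb R^N$.

Call $J$ *good* if the conclusion of Lemma 3 holds for it. In that case let $v^J$ be the vector it provides, and otherwise put $v^J:=0$. The distribution $\pi$ is nonrandom. By Markov's inequality, the good sets have $\pi$-mass at least $1/2$, except with probability $2e^{-c_2m}$. Set

$$\theta:=\frac1{6L},\qquad v:=\theta\sum_J\pi(J)v^J.$$

By Lemmas 2 and 3, $v$ satisfies the conditions in (10). For good $J$,

$$G_n(\theta v^J)\ge(\theta-3L\theta^2)\|f_{v^J}\|^2\ge\frac{\theta\delta m}{2n}.$$

Concavity now yields $G_n(v)\ge\theta\delta m/(4n)$.

By convexity, $\mathcal E(\bar\lambda)\le c_*m/n$. By (2), the variance of $\ell\bullet f_{\bar\lambda}-\ell\bullet f_0$ is at most $2L^2c_*m/(\kappa n)$. Bernstein's inequality gives $R_n(\bar\lambda)-R_n(\lambda^0)\le Cc_*m/n$ except with probability $e^{-c_*m}$, where $C$ does not depend on $c_*$. For small enough $c_*$ we conclude that

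$$\hat{\mathcal E}(\lambda^0)\ge R_n(\lambda^0)-R_n(\bar\lambda+v)\ge\Big(\frac{\theta\delta}4-Cc_*\Big)\frac mn\ge c_*\frac mn.$$

Finally, apply Lemma 4 with $D=c_*m/(2C_1)$. On its event, an empirical map with $s_n(\hat\lambda)\log N\le D$ would give $\hat{\mathcal E}(\lambda^0)\le c_*m/(2n)$, a contradiction. The theorem follows on taking $c_1$ sufficiently small and $m_0$ sufficiently large. ∎

*Proof of Theorem 2.* For an integer $m$, choose a nonrandom $v$ with at most $2m$ nonzero coordinates, $\|v\|_1=1$ and $\|f_v\|=1/\gamma(2m)$. Since $0\le f_v^2\le1$, we have $\mathbb E\exp(nP_nf_v^2)\le\exp(2n\|f_v\|^2)$. Thus $\hat\gamma(2m)^{-2}\le2\gamma(2m)^{-2}+m/n$ except with probability $e^{-m}$. On this event,

$$\gamma(2m)\wedge\sqrt{n/m}\le\sqrt3\,\hat\gamma(2m).\tag{11}$$

Put $A:=\max\{1,m_0,2(C_1+1)/c_1\}$. For $i\ge0$, let $D_i:=2^i(t+3)$ and $m_i:=\lceil AD_i\rceil$. For every $i$ we require the event of Lemma 4 for $D_i$ and the event (11) for $m_i$. If the nonrandom hypothesis of Theorem 1 holds for $m_i$, we also require its conclusion. The total failure probability is at most $3\sum_ie^{-D_i}\le e^{-t}$.

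Given $\lambda$, take the least $i$ with $D_i\ge s_n(\lambda)\log N+n\hat{\mathcal E}(\lambda)$. By Lemma 4,

$$\frac12\mathcal E(\lambda)+\hat{\mathcal E}(\lambda^0)\le(C_1+1)\frac{D_i}n\le\frac{c_1m_i}{2n}.$$

The conclusion of Theorem 1 is therefore false for $m_i$, so no pair satisfies (5). On the other hand, $\lambda$ and all optimal maps have excess risk at most $c_1m_i/n$. Hence, for every optimal map,

$$\|\lambda-\lambda^0\|_1\le\min\Big\{2,\ 2\gamma(2m_i)\sqrt{\frac{m_i}n}\Big\}\le\big(\gamma(2m_i)\wedge\hat\gamma(2m_i)\big)\sqrt{\frac{12m_i}n},$$

where the last step uses (11). Since $D_i\le3(s_n(\lambda)\log N+n\hat{\mathcal E}(\lambda)+t)$, we can take $K=72A$. ∎

## 4 Examples of inaccurate sparse boosting maps

The number $m$ appears twice in Theorem 2. Our first example concerns its appearance in the argument of $\gamma$.

**Theorem 3** *Assume (1). Let $N$ be sufficiently large, let $M$ be an integer with $2\le M\le\sqrt N$, and let $n\ge CM^2$. There exist $N$ classifiers and a distribution $P$ such that:*

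1. *$\gamma(m)\le C\sqrt m\,N^{4m/M}$ for $1\le m\le M/2$.*
2. *Every optimal map satisfies $\|\lambda^0-e_1\|_1\ge7/4$.*
3. *With probability at least $0.9$, every empirical map satisfies $\hat\lambda_1\ge1-\tau$, where*

$$\tau:=\frac{C_2}{\sqrt n}\Big(\frac M{\sqrt{\log N}}+\sqrt{M\log M}\Big)\le\frac14$$

*and $C_2$ is a constant. In particular, $\|\hat\lambda-\lambda^0\|_1\ge1$ on this event.*

*Moreover, there is a distribution $P'$ that satisfies property 1, has $e_1$ as its unique optimal map, and whose $n$-sample is within total variation distance $0.01$ of that of $P$.*

*For the loss $\ell(u)=e^{-u}+\max(-u,0)$, the same statements hold with $\tau=0$.*

Take $M=\lfloor s\log N\rfloor$ with $\log\log N\le s\le\sqrt N/\log N$. Then $\log M\le2s$, so $s_n(\hat\lambda)\le2+\tau\sqrt{n/\log N}\le Cs$. For a small constant $c$, we get

$$\gamma\big(c\,s_n(\hat\lambda)\log N\big)\le\gamma(M/2)\le CN^{9/4}$$

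uniformly in $n$, while the error stays at least $1$. Thus, if the argument of $\gamma$ is reduced by a large constant factor, even consistency is lost. Because of $P'$, no other estimator can avoid this. The failure also occurs with $N\gg n$: for $N=n^A$ with fixed $A$ and $M=\lfloor\log^2N\rfloor$, property 1 gives $\gamma(M/(16A))\le Cn^{1/4}\log N$.

The choice $M=\lfloor c\log N/\log\log N\rfloor$ gives $d_n(\hat\lambda)=1$. So one cannot simply erase $d_n(\lambda^0)$ from (4).

The last loss in the theorem satisfies the assumptions of [1]. For it, the empirical map can be exactly $e_1$ and still be wrong, although $\gamma(\lfloor\sqrt N\rfloor/2)$ is bounded uniformly in $n$. Hence Theorem 2 is false under those assumptions alone.

*Proof.* We first find $w_2,\dots,w_N\in[-1,1]^M$ such that

$$\Big\{z:\|z\|_\infty\le\tfrac13,\ \|z\|_2^2\le\tfrac1{12}\log N\Big\}\subset\operatorname{conv}\{w_2,\dots,w_N\},\tag{12}$$

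where the hull is the ordinary one, and such that

$$\Big\|\sum_{j\ge2}v_jw_j\Big\|_2\ge cN^{-4m/M}\sqrt M\,\|v\|_2\tag{13}$$

whenever $v=(v_j)_{j\ge2}$ has at most $m\le M/2$ nonzero coordinates. Draw the $w_j$ independently and uniformly from the cube.

Let $z$ belong to the left side of (12). The density $\prod_i(1+3z_ix_i)$ with respect to the uniform law is log-concave and has mean $z$. Every closed half-space containing the mean of a log-concave law has mass at least $1/e$ [17]. The square of our density has integral $\prod_i(1+3z_i^2)\le N^{1/4}$. By the Cauchy–Schwarz inequality, every closed half-space containing $z$ has uniform measure at least $p:=e^{-2}N^{-1/4}$.

By the $\varepsilon$-net theorem [18], $C(M/p)\log(M/p)$ random points meet all half-spaces of measure at least $p$, with probability at least $3/4$. For large $N$, this number is at most $N-1$. The separation theorem then gives (12).

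For a unit vector $v$, the coordinates of $\sum v_jw_j$ are independent and log-concave with variance $1/3$. Their densities are therefore bounded by an absolute constant [17]. Thus, for an absolute $C_0\ge1$,

$$\mathbb P\Big\{\Big\|\sum v_jw_j\Big\|_2\le2r\sqrt M\Big\}\le(C_0r)^M.$$

On a fixed support of size $m$, the map $v\mapsto\sum v_jw_j$ has norm at most $\sqrt{mM}$. For $r\le1$, use a net of mesh $r/\sqrt m$ in the unit sphere of each support. The probability that some such unit vector has image shorter than $r\sqrt M$ is at most

$$N^m(3\sqrt m/r)^m(C_0r)^M\le N^{2m}C_0^Mr^{M/2}.$$

For $r=(4C_0)^{-2}N^{-4m/M}$, this equals $4^{-M}$. Summing over $m\le M/2$, we see that (12) and (13) hold together with positive probability. Fix such vectors.

Let $S=\{a,b,1,\dots,M\}$. Under $P'$, the pair $(X,Y)$ equals $(a,1)$ with probability $1/2$. Otherwise $X$ is uniform on $\{1,\dots,M\}$ and $Y$ is an independent fair sign. Put

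$$\eta:=\frac1{100n},\qquad\varepsilon:=\frac{\kappa\eta}{4L},\qquad P:=(1-\eta)P'+\eta\,\delta_{(b,1)}.$$

The two samples are within total variation distance $n\eta=0.01$. The classifiers take the following values.

| | at $a$ | at $b$ | on $\{1,\dots,M\}$ |
|---|---|---|---|
| $h_1$ | $1$ | $-1$ | $0$ |
| $h_j$, $j\ge2$ | $1-\varepsilon$ | $1$ | $w_j$ |

Write $T(v):=\sum_{j\ge2}|v_j|$. Under either distribution,

$$\|f_v\|^2\ge\frac14f_v(a)^2+\frac1{4M}\Big\|\sum_{j\ge2}v_jw_j\Big\|_2^2.$$

Also $\|v\|_1\le|f_v(a)|+2T(v)$. Together with (13) and the Cauchy–Schwarz inequality, this gives property 1.

Among all functions with values in $[-1,1]$, the risk is minimized pointwise by the function equal to $1$ at $a,b$ and to $0$ elsewhere. By (12), some convex combination of $h_2,\dots,h_N$ differs from this function only at $a$, and only by $\varepsilon$. Therefore $\eta\kappa(1-f_0(b))\le L\varepsilon$, that is, $f_0(b)\ge3/4$. Property 2 follows from $\|\lambda^0-e_1\|_1\ge|f_0(b)-h_1(b)|$.

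For $\lambda\in B$,

$$f_\lambda(a)\le\lambda_1+(1-\varepsilon)T(\lambda)\le1-\varepsilon T(\lambda).\tag{14}$$

Under $P'$, the classifier $h_1$ is pointwise optimal. So every optimal map has $f_\lambda(a)=1$, and (14) shows that it equals $e_1$.

Let $n_i$ be the number of observations at $i\in\{1,\dots,M\}$, and let $\zeta_i$ be the sum of their labels. By Bernstein's and Markov's inequalities, with probability at least $0.9$ the point $a$ is observed, the point $b$ is not, and

$$\min_in_i\ge\frac n{4M},\qquad\max_i|\zeta_i|\le C\sqrt{\frac{n\log M}M},\qquad\sum_i\zeta_i^2\le50n.$$

Let $z_i\in[-1,1]$ be the prediction that minimizes the total loss at $i$. By (1), $|z_i|\le L|\zeta_i|/(\kappa n_i)$. Hence $\|z\|_2\le CM/\sqrt n$ and $\|z\|_\infty\le C\sqrt{M\log M/n}$. For large enough $C_2$, (12) gives $z\in\tau\operatorname{conv}\{w_2,\dots,w_N\}$. The assumption $n\ge CM^2$ ensures $\tau\le1/4$.

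Consequently, some $\lambda\in B$ with $\lambda_1=1-\tau$ makes all the predictions $z_i$ and has $f_\lambda(a)=1-\varepsilon\tau$. No function has smaller loss on $\{1,\dots,M\}$, so every empirical map has $f_{\hat\lambda}(a)\ge1-\varepsilon\tau$. By (14), $T(\hat\lambda)\le\tau$, and then $\hat\lambda_1\ge1-\tau$.

For the loss $e^{-u}+\max(-u,0)$, the one-sided derivatives at $0$ are $-2$ and $-1$. Thus $z_i=0$ whenever $|\zeta_i|<n_i/3$, which holds on the event above. The rest of the proof uses only convexity and the bounds on the slope, so it applies with $\tau=0$. ∎

Our second example concerns the factor $\sqrt{m/n}$.

**Theorem 4** *Assume (1). Let $N$ be sufficiently large, let $s$ be an integer with $C\le s\le\sqrt N$, and let*

$$\sqrt{s\log N}\le\Gamma\le\sqrt{\frac n{s\log N}}.$$

*There exist $N$ classifiers and a distribution with a unique optimal map such that $\gamma(m)\le C(\Gamma+\sqrt m)$ for all $m$ and, with probability at least $0.9$, every empirical map satisfies*

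$$s_n(\hat\lambda)\le Cs,\qquad\|\hat\lambda-\lambda^0\|_1\ge c\,\Gamma\sqrt{\frac{s\log N}n}.$$

For fixed $t$, this matches Theorem 2 up to a constant. Averaging over signs shows that $\gamma(m)\ge\sqrt m$ for all integers $m\le N$. So, up to constants, the range of $\Gamma$ is the whole range in which the upper bound is informative.

*Proof.* Let $X$ equal $a$ or $b$ with probability $1/4$ each. Otherwise let $X=(x_3,\dots,x_N)$ be uniform on $\{-1,1\}^{N-2}$. At $b$ and on the cube, $Y$ is a fair sign. At $a$, it equals $1$ with the probability $p$ defined by $p\ell'(1/2)=(1-p)\ell'(-1/2)$. The best predictions are thus $1/2$ at $a$ and $0$ elsewhere. The classifiers take the following values.

| | at $a$ | at $b$ | on the cube |
|---|---|---|---|
| $h_1$ | $1/2+\sqrt s/\Gamma$ | $1/\Gamma$ | $0$ |
| $h_2$ | $1/2-\sqrt s/\Gamma$ | $-1/\Gamma$ | $0$ |
| $h_j$, $j\ge3$ | $0$ | $0$ | $x_j$ |

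They are linearly independent, and they are bounded by $1$ because $\Gamma\ge2\sqrt s$ for large $N$. The unique optimal map is $\lambda^0=(e_1+e_2)/2$.

For $v\in\mathbb R^N$, put

$$\omega:=f_v(b)=\frac{v_1-v_2}\Gamma,\qquad\alpha:=f_v(a)=\frac{v_1+v_2}2+\sqrt s\,\omega,\qquad T:=\sum_{j\ge3}|v_j|.$$

Then $|v_1|+|v_2|\le2|\alpha|+\Gamma|\omega|$ and $\|f_v\|^2=(\alpha^2+\omega^2)/4+\sum_{j\ge3}v_j^2/2$. This gives the bound on $\gamma$. If $\lambda^0+v\in B$, then

$$T\le-(v_1+v_2)\le2|\alpha|+2\sqrt s\,|\omega|.\tag{15}$$

Write $\varepsilon:=\sqrt{\log N/n}$. With probability at least $0.95$, all of the following hold:

- Each of $a$, $b$ and the cube receives at least $n/8$ observations.
- The derivatives of the empirical risk with respect to the predictions at $a$ and $b$, evaluated at $f_0$, are at most $C/\sqrt n$ in absolute value.
- $\max_{j\ge3}|P_n(Yh_j)|\le C\varepsilon$.

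On this event, use strong convexity at $a$ and $b$, convexity on the cube, and (15). Whenever $\lambda^0+v\in B$, we obtain

$$R_n(\lambda^0+v)-R_n(\lambda^0)\ge c(\alpha^2+\omega^2)-C\varepsilon\big(|\alpha|+\sqrt s\,|\omega|\big).\tag{16}$$

For an empirical map the left side is nonpositive, so $|\alpha|+|\omega|\le C\sqrt s\,\varepsilon$. By (15), $T\le Cs\varepsilon$, and hence $s_n(\hat\lambda)\le Cs$.

We next exhibit a point of $B$ with small empirical risk. Condition on which observations fall in the cube, and suppose that their number $n'$ is at least $n/8$. The products $Y_ih_j(X_i)$, $j\ge3$, for these observations form a matrix of independent fair signs. Take $s$ disjoint groups of $\lfloor(N-2)/s\rfloor\ge\sqrt N/2$ columns. In each group, select the first column with the largest sum.

The selected columns are independent. By exchangeability of the rows, all their entries have the same mean $\mu$. The standard two-sided estimate for the expected maximum of independent Rademacher sums gives $c\varepsilon\le\mu\le C\varepsilon$. It applies because $n\ge(s\log N)^2$.

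Let $q_i$ be the average of the $s$ selected entries in row $i$. Then $\mathbb Eq_i^2\le\mu^2+1/s\le C/s$. Changing one row changes $\sum_iq_i$ by at most $2$, so the variance of $\sum_iq_i/n'$ is at most $1/n'$. By Chebyshev's and Markov's inequalities, for large $N$ we have

$$\frac1n\sum_iq_i\ge c\varepsilon,\qquad\frac1n\sum_iq_i^2\le\frac Cs$$

with conditional probability at least $0.95$.

For $\theta\in(0,1]$, put $v_j=\theta\varepsilon$ on the selected columns and $v_j=0$ for the other $j\ge3$. Choose $v_1,v_2$ so that $\alpha=0$ and $\omega=\theta\sqrt s\,\varepsilon/2$. Then $v_1+v_2=-T$. Also $|v_1|,|v_2|\le1/2$, because $\Gamma\sqrt s\,\varepsilon\le1$. So $\lambda^0+v\in B$, and Taylor's formula gives

$$R_n(\lambda^0+v)-R_n(\lambda^0)\le s\varepsilon^2\Big(\frac{C\theta}{\sqrt{s\log N}}+C\theta^2-c\theta\Big).$$

For a small constant $\theta$ and large $N$, this is at most $-c's\varepsilon^2$ with a constant $c'>0$.

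An empirical map does at least as well. Apply (16) to $v=\hat\lambda-\lambda^0$ and minimize the right side over $\alpha$. This gives

$$c's\varepsilon^2\le C\varepsilon^2+C\sqrt s\,\varepsilon|\omega|.$$

For $s$ larger than a constant, it follows that $|\omega|\ge c\sqrt s\,\varepsilon$. Since $\|\hat\lambda-\lambda^0\|_1\ge\Gamma|\omega|$, the proof is complete. ∎

## 5 Future goals

Our examples establish sharpness for the capped measure $s_n$. Under (1), the empirical maps in them may have many tiny coefficients. We do not know whether, at a fixed confidence level, a map with exactly $d$ nonzero coefficients can be certified using only $\gamma(Cd)$. A gap of a factor of at most $\log\log N$ in the argument of $\gamma$ also remains when $s_n$ is smaller than $\log\log N$. Finally, $\hat\gamma(m)$ is defined by a search over subsets of classifiers. This is feasible for the 14 functional areas used in [1], but maps at the level of voxels would require efficiently computable upper bounds on it.
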